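# The Cost of Not Knowing Which Coordinates Are Sharp: A Geometric-Mean Barrier for Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Li analyze coordinate-wise clipping for functions whose Hessian norm drops from $L$ to $\ell$ once an $\varepsilon$-fraction of the coordinates is removed. For a constant clipping fraction and initial gap $\Delta$, their analysis makes the clipped gradient smaller than $\gamma$ in $O((\ell+\sqrt\varepsilon L)\Delta/\gamma^2)$ steps. We study how far the coefficient $\ell+\sqrt\varepsilon L$ can be reduced. For small $\gamma$ and large dimension, we prove that no deterministic algorithm gets below order $\ell+\sqrt{\varepsilon L\ell}$, even with Hessian-vector products. In our example the sharp coordinates never change, and the gradient uniformity conditions of Pan and Li hold at every query. For a fixed set of sharp coordinates, we match this bound up to a logarithmic factor and an additive term independent of $\gamma$. Under coordinate-wise smoothness the logarithmic factor disappears. Finally, determinism is essential. If the sharp set is fixed and the clipping fraction is at least a large constant times $\varepsilon$, a randomized algorithm with Hessian-vector products attains coefficient $O(\ell)$, at an additive cost polynomial in $L/\ell$ and the logarithm of the dimension.

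## 1 Introduction

One explanation for the success of adaptive optimizers on transformers is that the large curvature of the loss sits on few coordinates. Pan and Li [18] support this explanation with experiments and formalize it. They assume that the Hessian has norm at most $L$, and norm at most $\ell$ after an $\varepsilon$-fraction of the coordinates is removed. We call the removed coordinates *sharp*. They show that clipping the largest gradient entries reduces the curvature along the update, which they call directional sharpness, to $O(\ell+\sqrt\varepsilon L)$. This is still linear in $L$. An algorithm that was handed a fixed set of sharp coordinates could leave them alone and see only curvature $\ell$. We ask how much of the difference is the unavoidable cost of not knowing that set.

A simple calculation suggests the answer. Suppose the Hessian $H$ satisfies $-D\preceq H\preceq D$, where $D$ is diagonal with entries $L$ on the sharp coordinates and $\ell$ elsewhere. Let $v$ be a unit vector with entries of equal magnitude, and let $e$ be a unit vector that vanishes on the sharp coordinates. Then
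$$|v^\top Hv|\le \ell+\varepsilon L,\qquad |e^\top Hv|\le\sqrt{\ell(\ell+\varepsilon L)}.\tag{1}$$
If the directional sharpness far exceeds the second bound, then the gradient changes mostly on the sharp coordinates, and this gives them away. Below the second bound, the change can be spread over all coordinates.

In Section 3, we show that curvature of this second order of magnitude can be hidden from a deterministic algorithm for its entire run. In Section 4, we show how an algorithm can learn to avoid larger curvature. The resulting coefficient $\sqrt{\ell(\ell+\varepsilon L)}\asymp\ell+\sqrt{\varepsilon L\ell}$ is, up to constants, the **geometric mean of the median and the average** diagonal entry of $D$.

We make three contributions, stated here for a constant clipping fraction, initial gap $\Delta$, and target $\gamma$ for the norm of the clipped gradient.

1. Every deterministic algorithm needs $\Omega((\ell+\sqrt{\varepsilon L\ell})\Delta/\gamma^2)$ queries under the hypotheses of [18]. This requires $\gamma$ to be small and the number of sharp coordinates to be at least of the order of this bound.
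2. When the sharp set is fixed, clipping with a rule for freezing coordinates attains this bound, up to a logarithmic factor and an additive term independent of $\gamma$. Under coordinate-wise smoothness there is no logarithmic factor.
3. When the sharp set is fixed and much smaller than the clipped set, random Hessian-vector products remove $L$ from the leading term. This separates randomized from deterministic algorithms by a factor of order $\sqrt{L/\ell}$.

## 2 Related Work

**Coordinate-Wise Smoothness.** Guarantees for sign descent, AdaGrad and Adam are commonly expressed through the sum of coordinate-wise smoothness constants or through $\ell_\infty$-smoothness [3, 4, 12, 23]. For the matrix $D$ above they give the average $\ell+\varepsilon L$. Lower bounds in this line of work concern the $\ell_1$ norm of the gradient [12, 20]. A few large entries can keep that norm large, so those bounds do not imply bounds for the clipped gradient.

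**Lower Bound Techniques.** We use the resisting oracle of Nemirovski and Yudin [17] and the zero-chain of Carmon et al. [5]. Our gates are similar in spirit to those of [1]. Chains built from blocks also appear in recent nonsmooth lower bounds [13, 16]. Our extension step adapts the $C^{1,1}$ interpolation theory of Wells [22], Le Gruyer [15] and Taylor et al. [21]. Drori and Shamir [9] used such interpolation, with control of the infimum, to prove lower bounds for SGD.

**Learning Unknown Structure.** Accumulating a statistic for each coordinate goes back to AdaGrad [10]. Kunstner et al. [14] learn a diagonal preconditioner from failed steps on strongly convex problems. Dorn [7] determines the cost of finding a few exceptional components of a finite sum. Limits of determinism have been studied for escaping saddle points [8] and for zeroth-order optimization [19]. Our randomized algorithm borrows filtering with a trace potential from robust statistics [6].

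The closest work is [18], which bounds the progress of one step of one algorithm. We bound the total cost of every deterministic algorithm. The main new idea is to choose the sharp coordinates *after* the run and then construct a function consistent with all the answers.

## 3 Query Complexity of Deterministic Algorithms

### 3.1 From the Descent Lemma to Query Complexity

Throughout, $k=\varepsilon d$ and $s=\delta d$ are positive integers with $2k\le s\le d/2$, and $0<\ell\le L$. The norm $\|\cdot\|$ is Euclidean or spectral. We write $v_S$ for $v$ with the entries outside $S$ set to zero. The letters $c$ and $C$ denote positive universal constants.

Let $\mathcal F$ be the class of $C^2$ functions $f:\mathbb R^d\to\mathbb R$ such that

- $f(0)-\inf f\le\Delta$ and $\|\nabla^2f(x)\|\le L$ for all $x$;
- for some set $S$ with $|S|\le k$, deleting the rows and columns in $S$ from $\nabla^2f(x)$ leaves norm at most $\ell$, for all $x$.

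Let $\mathcal F_{\rm diag}\subset\mathcal F$ be the coordinate-wise smooth subclass, in which $-D\preceq\nabla^2f\preceq D$ for the diagonal matrix $D$ equal to $L$ on $S$ and $\ell$ elsewhere. Pan and Li allow $S$ to depend on $x$, so a lower bound for $\mathcal F_{\rm diag}$ applies to their class too.

For $g\in\mathbb R^d$, let $\tau(g)$ be the $s$-th largest of the numbers $|g_i|$, and let $\operatorname{clip}(g)_i=\operatorname{sgn}(g_i)\min\{|g_i|,\tau(g)\}$. The goal is to find $x$ with
$$\|\operatorname{clip}(\nabla f(x))\|\le\gamma.\tag{2}$$
A *query* is a pair $(x,v)$, and its answer consists of $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. An algorithm can therefore measure directional sharpness. It knows all numerical parameters, but not $S$. Its output counts as a query.

Pan and Li make two uniformity assumptions on the gradient $g$ at an iterate:
$$\|\operatorname{clip}(g)\|\ge C_1\|g\|,\qquad C_2\|\operatorname{clip}(g)\|\ge\sqrt d\,\tau(g).\tag{3}$$
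The second always holds with $C_2=\delta^{-1/2}$. Their proof shows that a clipped step decreases $f$ by at least $\|\operatorname{clip}(g)\|^2/((4\sqrt\varepsilon L+2\ell)C_2)$. The first assumption then converts this into a statement about $\|g\|$. So (2) is the guarantee their argument provides, and under (3) it is ordinary stationarity up to the factor $C_1$.

We use the abbreviations
$$\kappa=\frac L\ell,\qquad A=\frac{\ell\Delta}{\gamma^2},\qquad \mu=\sqrt{1+\frac{k\kappa}{s}},\qquad\text{so that}\quad A\mu=\sqrt{\ell\Big(\ell+\frac\varepsilon\delta L\Big)}\,\frac\Delta{\gamma^2},$$
and we assume $A\ge1$.

There are two natural baselines. First, $\|\operatorname{clip}(g)\|^2\le2\|g_{S^c}\|^2$ because $s\ge2k$. So if $S$ is known, gradient descent on the other coordinates reaches (2) in $O(A)$ queries. Second, on $\mathcal F_{\rm diag}$ a sign descent step decreases $f$ by at least $\|g\|_1^2/(2\operatorname{tr}D)$, and $\|\operatorname{clip}(g)\|^2\le\|g\|_1^2/s$. The following table compares the leading terms for constant $\delta$.

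| Algorithm | Coefficient of $\Delta/\gamma^2$ |
|---|---|
| Clipped gradient descent [18] | $O(\ell+\sqrt\varepsilon L)$ |
| Sign descent on $\mathcal F_{\rm diag}$ [3, 4] | $O(\ell+\varepsilon L)$ |
| Any deterministic algorithm (Theorem 1) | $\Omega(\ell+\sqrt{\varepsilon L\ell})$ |
| Clipping with freezing on $\mathcal F_{\rm diag}$ (Theorem 2) | $O(\ell+\sqrt{\varepsilon L\ell})$ |
| Clipping with freezing on $\mathcal F$ (Theorem 2) | $O((\ell+\sqrt{\varepsilon L\ell})\log 2A)$ |
| Randomized freezing on $\mathcal F$, for $\delta\ge C\varepsilon$ (Theorem 3) | $O(\ell)$ |

### 3.2 Hidden Sharpness and the Lower Bound

The queries of a run span a low-dimensional subspace. For any such subspace there is a set $S$ of $k$ coordinates that carries its proportional share of the squared norm of *every* vector in the subspace, up to a constant. If we declare $S$ sharp, the queries become far apart in the norm defined by $D$. This leaves room to interpolate the answers of any function whose smoothness is a small multiple of $\ell\mu$. The algorithm therefore faces a generic problem of that smoothness.

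The difficulty is the initial gap. A gradient of norm $B$ outside $S$ forces the function to drop by $B^2/(2\ell)$ somewhere. The standard chain of length $T$ has gradients of order $\gamma\sqrt T$, so it would yield only $T=\Omega(A)$. We build a two-scale chain of length $mn$ whose gradients are $O(\gamma\sqrt{m+n})$. This gives our main result.

**Theorem 1 (informal).** *Suppose $A\ge C\mu$ and $k\ge A\mu$. Every deterministic algorithm needs $\Omega(A\mu)$ queries to reach (2) on some $f\in\mathcal F_{\rm diag}$. At all of these queries, (3) holds with $C_1=1/34$.*

Appendix A contains the formal version and its proof. The theorem covers the full-batch versions of Adam, Adafactor, Lion and sign descent, with any clipping rule, momentum or deterministic line search.

## 4 Coordinate-wise Freezing

### 4.1 Freezing Attains the Geometric Mean

We take clipped steps whose length is set by the second bound in (1). Such a step may fail to decrease the loss. However, the gradient outside $S$ barely changes along it, so a failure must come from a large gradient change on $S$. We accumulate these changes in a score for each coordinate, and we stop moving a coordinate once its score is large.

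> **Algorithm 1: clipping with freezing.**
> Given a step length $h$, set $\theta=25L^2h^2/(s\gamma)$, $x=0$ and scores $\rho=0\in\mathbb R^d$. Repeat:
>
> 1. Let $g=\nabla f(x)$. If $\|\operatorname{clip}(g)\|\le\gamma$, return $x$.
> 2. Let $Z=\{i:\rho_i\ge\theta\}$ be the frozen set, and let $u=\operatorname{clip}(g)_{Z^c}/\|\operatorname{clip}(g)_{Z^c}\|$.
> 3. If $f(x-hu)\le f(x)-\gamma h/8$, replace $x$ by $x-hu$.
> 4. Otherwise, find by bisection a point $y\in[x,x-hu]$ with $\nabla f(y)^\top u<\gamma/4$. Add $\min\{|u_i(g_i-\nabla_if(y))|,\theta\}$ to each $\rho_i$.

In the larger class $\mathcal F$, the Hessian block that couples $S$ to its complement may have norm $L$. This block produces the term $\sqrt\varepsilon L$ in [18]. We show that when $f$ is bounded below, its effect over one step is at most that of a block of norm $O(\sqrt{L\ell}\log 2A)$, up to a small error.

**Theorem 2 (informal).** *Using only values and gradients, Algorithm 1 reaches (2) in $O(A\mu+\kappa\log2\kappa)$ queries on $\mathcal F_{\rm diag}$. On $\mathcal F$, the first term gains a factor $\log 2A$.*

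Appendix B contains the formal version and its proof. In the range of Theorem 1, once $A\mu\ge\kappa\log2\kappa$, the deterministic complexity of $\mathcal F_{\rm diag}$ is therefore $\Theta(A\mu)$.

### 4.2 Connection with Randomized Curvature Estimation

The adversary in Theorem 1 must know the queries before it chooses $S$. Random probes prevent this. After a failed step, we estimate the diagonal of a high power of the Hessian and freeze the coordinates that dominate it.

**Theorem 3 (informal).** *If $s\ge Ck$, a randomized algorithm with Hessian-vector products reaches (2) on $\mathcal F$ in $O(A+\kappa^3\log^3d)$ queries, with probability at least $0.9$.*

Appendix C contains the formal version and its proof. To compare with Theorem 1, fix $\kappa$, take $s=2^{12}k$, $d=2s$ and $k=\lceil A\mu\rceil$, and let $A\to\infty$. With the same oracle, randomized algorithms need $O(A)$ queries and deterministic algorithms need $\Omega(A\sqrt\kappa)$.

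## 5 Conclusion

In high dimension, the coefficient $\ell+\sqrt\varepsilon L$ of Pan and Li cannot be improved beyond $\ell+\sqrt{\varepsilon L\ell}$ by any deterministic algorithm. For a fixed sharp set, this coefficient is attained up to a constant under coordinate-wise smoothness and up to a logarithm in general. We do not know whether that logarithm is necessary. Both of our algorithms rely on a fixed sharp set. When the set moves with $x$, the lower bound still holds, but we do not know whether it is attained.

## Appendix A. Lower Bound for Deterministic Algorithms

**Theorem 4 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Let $2k\le s\le d/2$, $A\ge C\mu$ and $k\ge A\mu$. For every deterministic algorithm there is a $C^\infty$ function $f\in\mathcal F_{\rm diag}$ on which its query points satisfy*
$$\|\operatorname{clip}(\nabla f(x_t))\|\ge\tfrac1{34}\|\nabla f(x_t)\|>\gamma\qquad\text{for all }t\le cA\mu.$$

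Fix a nondecreasing $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

### A.1 Choosing the Sharp Coordinates After the Run

We use the following subset selection theorem [2, Theorem 3.5], applied to an orthonormal basis. If $X\subset\mathbb R^N$ is a subspace of dimension $r<k\le N$, then some set $S$ of at most $k$ coordinates satisfies
$$\|x_S\|\ge\frac{1-\sqrt{r/k}}{1+\sqrt{N/k}}\,\|x\|\qquad\text{for all }x\in X.\tag{4}$$

**Lemma 1.** *There is a universal $\beta>0$ such that the following holds with $\lambda=\beta\ell\mu/100$. Let $g\in C^2(\mathbb R^{2s})$ satisfy $\|\nabla^2g\|\le\lambda$. Take at most $k/8$ queries $(x_t,v_t)$ and any $\zeta>0$. Then there are a set $S$ with $|S|\le k$ and a function $f\in C^\infty(\mathbb R^{2s})$ with $-D\preceq\nabla^2f\preceq D$ that gives the same answers as $g$ and satisfies*
$$\inf f\ge\min_t\Big\{g(x_t)-\frac{\|\nabla g(x_t)\|^2}{2\beta\ell}\Big\}-\zeta.$$

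*Proof.* **The sharp set.** Let $X$ be the span of all $x_t$ and $v_t$, so $\dim X\le k/4$. By (4), we can choose $S$ with $\|x_S\|^2\ge k\|x\|^2/(32s)$ on $X$. Write $\langle x,y\rangle_D=x^\top Dy$. Since $\max\{\ell,Lk/(32s)\}\ge\ell\mu^2/33$,
$$\|x\|\le\frac{6}{\sqrt\ell\,\mu}\|x\|_D\quad(x\in X),\qquad\|y\|\le\frac1{\sqrt\ell}\|y\|_D\quad(y\in\mathbb R^{2s}).\tag{5}$$

**Values and gradients.** Put
$$p_t=D^{-1}\nabla g(x_t),\qquad a_t=x_t-p_t/\beta,\qquad\phi_t=g(x_t)-\frac{\|p_t\|_D^2}{2\beta},\qquad\phi_*=\min_t\phi_t.$$
Fix $i,j$ and let $R=\|x_i-x_j\|_D$. By (5) and $\mu\ge1$,
$$\|p_i-p_j\|_D\le\frac{\lambda\|x_i-x_j\|}{\sqrt\ell}\le0.06\beta R,$$
$$|g(x_i)-g(x_j)-\langle p_j,x_i-x_j\rangle_D|\le\frac\lambda2\|x_i-x_j\|^2\le0.18\beta R^2.$$
In particular $\|a_i-a_j\|_D\ge0.94R$. Expanding the definitions gives
$$\begin{aligned}\phi_i-\phi_j-\langle p_j,a_i-a_j\rangle_D&=g(x_i)-g(x_j)-\langle p_j,x_i-x_j\rangle_D-\frac{\|p_i-p_j\|_D^2}{2\beta}\\&\ge-0.19\beta R^2\ge-\frac\beta4\|a_i-a_j\|_D^2.\end{aligned}\tag{6}$$
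Define
$$W(a)=\max\Big\{\phi_*,\ \max_t\Big[\phi_t+\langle p_t,a-a_t\rangle_D-\frac\beta4\|a-a_t\|_D^2\Big]\Big\},\qquad f_0(x)=\min_a\Big\{W(a)+\frac\beta2\|x-a\|_D^2\Big\}.$$
Then $f_0\ge\phi_*$, and $W(a_t)=\phi_t$ by (6).

The function $f_0-\frac\beta2\|\cdot\|_D^2$ is a minimum of affine functions, so it is concave. The function $f_0+\frac\beta2\|\cdot\|_D^2$ is the minimum over $a$ of the jointly convex function
$$\Big[W(a)+\frac\beta4\|a\|_D^2\Big]+\beta\|x-a/2\|_D^2,$$
so it is convex. Hence $f_0$ has a $\beta$-Lipschitz gradient with respect to $\langle\cdot,\cdot\rangle_D$.

Keeping only the $t$-th term of $W$ gives
$$W(a)+\frac\beta2\|x_t-a\|_D^2\ge g(x_t)+\frac\beta4\|a-a_t\|_D^2,$$
with equality at $a=a_t$. Thus $f_0(x_t)=g(x_t)$. The quadratic $\phi_t+\frac\beta2\|x-a_t\|_D^2$ touches $f_0$ from above at $x_t$, so $\nabla f_0(x_t)=\beta D(x_t-a_t)=\nabla g(x_t)$.

**Hessian-vector products.** Let $\Pi$ be the $D$-orthogonal projection onto $X$. Put $M_t=\nabla^2g(x_t)$ and
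$$H_t=M_t\Pi+\Pi^\top M_t-\Pi^\top M_t\Pi.$$
This matrix is symmetric, and $H_tv=M_tv$ for $v\in X$. By (5),
$$|y^\top H_ty|\le2\lambda\|y\|\|\Pi y\|+\lambda\|\Pi y\|^2\le\frac{48\lambda}{\ell\mu}\|y\|_D^2\le\beta\|y\|_D^2.$$
Let $Q_t$ be the quadratic with Hessian $H_t$ that has the value and gradient of $g$ at $x_t$. Repeated query points give the same quadratic, so we keep one copy of each.

In the rest of the proof, balls and norms of derivatives refer to $\langle\cdot,\cdot\rangle_D$. Choose $r>0$ so that the balls of radius $r$ around the distinct $x_t$ are disjoint and $2\beta r^2\le\zeta$. On the ball around $x_t$, the difference $Q_t-f_0$ is at most $\beta r^2$ in magnitude and has gradient at most $2\beta r$. For a sufficiently fine mollification $f_1$ of $f_0$, the corresponding bounds for $Q_t-f_1$ are $2\beta r^2$ and $3\beta r$. Also $f_1\ge\phi_*$, and its Hessian has norm at most $\beta$. Set
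$$f=f_1+\sum_t\Big(1-\psi\big(\|x-x_t\|_D^2/r^2\big)\Big)(Q_t-f_1).$$
Near $x_t$ we have $f=Q_t$, so $f$ gives the required answers. Each cutoff has gradient $O(1/r)$ and Hessian $O(1/r^2)$. By the product rule, the Hessian of $f$ has norm at most $C_0\beta$, where $C_0$ depends only on $\psi$. Taking $\beta=1/C_0$ gives $-D\preceq\nabla^2f\preceq D$. Finally, $f\ge\phi_*-\zeta$ and $\|p_t\|_D^2\le\|\nabla g(x_t)\|^2/\ell$. ∎

### A.2 A Long Chain with Small Gradients

For each $M$, Carmon et al. construct a function $F\in C^\infty(\mathbb R^M)$ with the following properties ([5, Lemmas 1–3 and Observation 3]; see [1, Lemma 2] for the numerical constants).

- Everywhere, $|F|\le12M$, $\|\nabla F\|_\infty\le23$ and $\|\nabla^2F\|\le152$.
- If $z$ is supported on the first $j$ coordinates, then $\nabla F(z)$ is supported on the first $j+1$.
- If $|z_j|<1$ for some $j$, then $\|\nabla F(z)\|_\infty>1$.

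**Lemma 2.** *For all integers $m,n\ge1$ there is a function $G\in C^\infty(\mathbb R^{n(2m+1)})$ with*
$$\|\nabla^2G\|\le C,\qquad\|\nabla G\|^2\le C(m+n),\qquad G(0)-\inf G\le Cmn.$$
*Its coordinates can be assigned levels in $\{1,\dots,n(m+1)\}$ so that the following holds. Let $E_t$ be the span of the coordinates of level at most $t$. If $0\le t<n(m+1)$ and $x\in E_t$, then $\nabla G(x)\in E_{t+1}$ and $\|\nabla G(x)\|\ge c$.*

*Proof.* The variables form $n$ blocks $(z^b,y_b)\in\mathbb R^{2m}\times\mathbb R$. Write $\bar y_b=y_b/m$. Each block contains a short chain in $z^b$. Completing it pushes $y_b$ off a plateau, which leads to the next block.

Take $M=2m$, and let $w\le1/4$ and $\alpha\le1$ be small positive universal constants, chosen below. Define $V$ by $V(0)=0$ and
$$V'(t)=-\psi(t^2/w^2)\big(1-\psi(t/2)\big).$$
Thus $V\ge-2$, $-1\le V'\le0$ and $V'(0)=0$. Moreover $V'(t)=-1$ when $t\le1$ and $|t|\ge w$. Put
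$$q(z)=\frac1{2m}\sum_j\psi(z_j^2),\qquad P(z,y)=F(z)-y\,\psi(q(z)),$$
$$\omega_b=\sum_{i<b}\big(1-\psi(\bar y_i)\big)^2,\qquad\chi_b=\big(1-\psi(4\bar y_b^2)\big)\big(1-\psi(\omega_b)\big),$$
$$G=m\sum_bV(\bar y_b)+\alpha\sum_b\chi_b\,P(z^b,y_b).$$

**Upper bounds.** Call block $b$ *active* at a point if $|\bar y_b|<1/2$ and $\omega_b<1$. If $b$ is not active, then $\chi_b$ vanishes there with all its derivatives. If $b$ is active, then $\omega_{b'}\ge1$ for every $b'>b$. So at most one block is active at any point.

As a function of $\bar y$, the sum $\omega_b$ has a bounded diagonal Hessian and satisfies $\|\nabla\omega_b\|^2\le C\omega_b$. Also $\|\nabla q\|_\infty\le C/m$ and $\|\nabla^2q\|\le C/m$. In the original variables, the active block therefore satisfies
$$\|\nabla\chi_b\|\le C/m,\qquad\|\nabla^2\chi_b\|\le C/m^2,$$
$$|P|\le Cm,\qquad|\partial_yP|\le1,\qquad\|\nabla P\|\le C\sqrt m,\qquad\|\nabla^2P\|\le C.$$
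By the product rule, $\sum_b\chi_bP$ has magnitude $O(m)$, gradient $O(\sqrt m)$ and Hessian $O(1)$. Its derivative in each $y_i$ is $O(1)$. These constants do not depend on $w$ or $\alpha$. The term $m\sum_bV(\bar y_b)$ is at least $-2mn$, has gradient norm at most $\sqrt n$, and has Hessian norm at most $\|V''\|_\infty$. This proves the three bounds.

**Chain property.** Give $z^b_j$ the level $(b-1)(m+1)+\min\{j,m+1\}$, and give $y_b$ the level $b(m+1)$. Write $t=(b-1)(m+1)+j$ with $0\le j\le m$, and take a point of $E_t$. Then $y_b=\dots=y_n=0$, so no block after $b$ is active. Since $V'(0)=0$, the gradient vanishes on those blocks. This suffices if $j=m$.

If $j<m$, then $q(z^b)<1/2$, so $\partial_{y_b}G=0$. Also $\nabla_{z^b}G=\alpha\chi_b\nabla F(z^b)$ is supported on the first $j+1$ coordinates. Hence $\nabla G\in E_{t+1}$.

**Large gradient.** On $E_t$ we have $y_n=0$, so there is a first index $b$ with $\bar y_b<1$. If $|\bar y_b|\ge w$, then $\partial_{y_b}G\le-1+C\alpha\le-1/2$ for small $\alpha$.

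If $|\bar y_b|<w$, then $b$ is active and $\chi_b=1$ near the point. There are two cases.

- Some $|z^b_j|<1$. Then $\|\nabla_{z^b}G\|_\infty\ge\alpha(1-C|y_b|/m)\ge\alpha(1-Cw)\ge\alpha/2$ for small $w$.
- All $|z^b_j|\ge1$. Then $q(z^b)=1$, so $\partial_{y_b}G=V'(\bar y_b)-\alpha\le-\alpha$.

In every case $\|\nabla G\|\ge\alpha/2$. ∎

### A.3 Uniform Gradients and the Proof of Theorem 4

The next fact is standard in the theory of almost Euclidean sections [11]. We include a proof to fix the constants.

**Lemma 3.** *There is a subspace $Y\subset\mathbb R^{2s}$ of dimension $\lfloor s/500\rfloor$ such that $\|\operatorname{clip}(v)\|\ge\|v\|/34$ for all $v\in Y$.*

*Proof.* Let $N=2s$ and $r=\lfloor N/1000\rfloor$. We may assume $r\ge1$. Let $\Gamma$ be an $N\times r$ standard Gaussian matrix. For a fixed unit vector $a$, each entry of $\Gamma a$ has magnitude at least $1/4$ with probability more than $0.8$. By Hoeffding's inequality, at least $0.7N$ entries do, except with probability $e^{-0.02N}$. Also $\|\Gamma\|\le3\sqrt N$, except with probability $e^{-N/2}$. By a union bound, some $\Gamma$ satisfies the norm bound and has the first property on a $1/100$-net of the sphere of size at most $201^r$.

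Passing from a net point to a unit vector $a$ within distance $1/100$ changes the image by at most $0.03\sqrt N$ in norm. So fewer than $0.06N$ entries change by more than $1/8$. Hence $\Gamma a$ has at least $s$ entries of magnitude at least $1/8$, and
$$\|\operatorname{clip}(\Gamma a)\|\ge\sqrt s/8\ge\|\Gamma a\|/34.$$
Take $Y$ to be the range of $\Gamma$. ∎

*Proof of Theorem 4.* We construct a function of the first $2s$ coordinates, so we may project all queries onto $\mathbb R^{2s}$. Let $m=\lceil\mu\rceil$, $n=\lfloor c'A\rfloor$, $T=mn$ and $N=n(2m+1)$, where $c'$ is a small universal constant. If the constant $C$ in the theorem is large enough, then
$$c'A\mu/2\le T\le2c'A\mu\le2c'k.$$
Hence $T+1\le k/8$ and $N+2T\le5T\le\dim Y$.

Let $C_G$ and $c_G$ be the constants of Lemma 2, and let $\lambda$ be as in Lemma 1. For a matrix $U$ with $N$ orthonormal columns in $Y$, put
$$g(x)=\frac{\lambda r^2}{C_G}\,G(U^\top x/r),\qquad r=\frac{35C_G\gamma}{c_G\lambda}.$$
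Then
$$\|\nabla^2g\|\le\lambda,\qquad\|\nabla g\|^2=O((m+n)\gamma^2),\qquad g(0)-\inf g=O(mn\gamma^2/\lambda)=O(n\gamma^2/\ell).$$

We choose $U$ while running the algorithm. After receiving query $t$, we choose the columns of level $t$ in $Y$, orthogonal to the earlier columns and to $x_1,v_1,\dots,x_t,v_t$. After query $T$, we choose all remaining columns in the same way. The bound on $\dim Y$ makes this possible.

These choices ensure that $U^\top x_t,U^\top v_t\in E_{t-1}$. The map $\nabla G$ sends $E_{t-1}$ into $E_t$, and so does its derivative along $E_{t-1}$. The answer to query $t$ therefore depends only on columns already chosen, and the run is the run of the algorithm on the final $g$. By Lemma 2, $\|\nabla g(x_t)\|\ge35\gamma$ for $t\le T$. Also $\nabla g(x_t)\in Y$.

Apply Lemma 1 to these $T$ queries together with $(0,0)$, with $\zeta=\gamma^2/\ell$. The resulting $f$ satisfies
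$$f(0)-\inf f=O\big((n+\mu)\gamma^2/\ell\big).$$
This is at most $A\gamma^2/\ell=\Delta$ when $c'$ is small and $C$ is large. Thus $f\in\mathcal F_{\rm diag}$. The algorithm is deterministic and receives the same answers from $f$ as from $g$, so it makes the same first $T$ queries. Lemma 3 completes the proof. ∎

## Appendix B. Convergence of Clipping with Freezing

**Theorem 5 (Deterministic upper bound).** *Let $2k\le s\le d/2$ and $A\ge1$.*

*(a) If $f\in\mathcal F_{\rm diag}$ and $h=\gamma/(200\ell\mu)$, Algorithm 1 reaches (2) in $O(A\mu+\kappa\log2\kappa)$ queries.*

*(b) If $f\in\mathcal F$ and $h=\gamma/(600(J+1)\ell\mu)$, where $J=\lceil\log_2(600\sqrt A)\rceil$, it reaches (2) in $O(A\mu\log2A+\kappa\log2\kappa)$ queries.*

**Lemma 4.** *If $|Z|\le3s/4$ and $\|\operatorname{clip}(g)\|>\gamma$, then the unit vector $u$ in Step 2 is well defined and satisfies $g^\top u>\gamma/2$ and $\|u\|_\infty\le2/\sqrt s$.*

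*Proof.* Write $\hat g=\operatorname{clip}(g)$. Since $\|\hat g\|^2\ge s\tau(g)^2$, we have $\|\hat g_{Z^c}\|^2\ge\|\hat g\|^2-|Z|\tau(g)^2\ge\|\hat g\|^2/4$. Now use $g^\top u\ge\|\hat g_{Z^c}\|$ and $\|u\|_\infty\le\tau(g)/\|\hat g_{Z^c}\|$. ∎

**Lemma 5.** *In either case of Theorem 5, suppose $f(x)\le f(0)$, $\|v\|\le h$ and $\|v\|_\infty\le2h/\sqrt s$. Then $\|(\nabla f(x+v)-\nabla f(x))_{S^c}\|\le\gamma/100$.*

*Proof.* Let $e$ be any unit vector supported outside $S$. In case (a), at every point,
$$|e^\top\nabla^2f\,v|\le\|e\|_D\|v\|_D\le h\sqrt{\ell(\ell+4Lk/s)}\le2\ell\mu h=\gamma/100.$$
Integrating along the segment proves the claim.

For case (b), let $a=v_S$ and $b(t)=\nabla f(x+ta)_{S^c}$. We first bound $b(1)-b(0)$, for which we may assume $a\ne0$. For every point $y$ and every $r>0$,
$$\Big|e^\top\nabla f(y)-\frac{f(y+re)-f(y-re)}{2r}\Big|\le\frac{\ell r}2.$$
Apply this at $y=x$, $x+ta$ and $x+2ta$. A second difference of $f$ with step $ta$ has magnitude at most $Lt^2\|a\|^2$. Choosing $r=t\|a\|\sqrt\kappa$ gives
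$$\|b(2t)-2b(t)+b(0)\|\le\frac{Lt^2\|a\|^2}r+2\ell r=3t\sqrt{L\ell}\,\|a\|.$$
We now use the classical dyadic argument for functions with such second differences [24]. The quotient $R(t)=(b(t)-b(0))/t$ satisfies
$$\|R(2t)-R(t)\|\le\tfrac32\sqrt{L\ell}\,\|a\|.\tag{7}$$

To bound $R$ at a large scale, note that a gradient step outside $S$ shows $\|b(t)\|^2\le2\ell(f(x+ta)-\inf f)$. Likewise $\|\nabla f(x)\|^2\le2L\Delta$, so $f(x+ta)-\inf f\le(\sqrt\Delta+t\|a\|\sqrt{L/2})^2$. Hence $\|b(t)\|\le\sqrt{2\ell\Delta}+t\sqrt{L\ell}\,\|a\|$. Using this at $t=0$ and $t=2^J$, and applying (7) $J$ times, we obtain
$$\|b(1)-b(0)\|\le\big(1+\tfrac32J\big)\sqrt{L\ell}\,\|a\|+2^{1-J}\sqrt{2\ell\Delta}.$$
Here $\sqrt{L\ell}\,\|a\|\le2\ell\mu h$. Moving from $x+a$ to $x+v$ changes the gradient outside $S$ by at most $\ell h$. The total change is at most
$$3(J+1)\ell\mu h+2^{1-J}\sqrt{2A}\,\gamma\le\gamma/100.\qquad∎$$

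*Proof of Theorem 5.* The value $f(x)$ never increases, and there are at most $8\Delta/(\gamma h)$ successful steps. This accounts for the first term in each bound. Now consider a failed step, and assume for the moment that $|Z|\le3s/4$.

**Bisection.** Put $\varphi(t)=f(x-tu)+\gamma t/8$, so that $\varphi(h)>\varphi(0)$. Starting from $[0,h]$, bisect while maintaining an interval $[t_-,t_+]$ with $\varphi(t_-)\le\varphi(0)<\varphi(t_+)$. After $O(\log2\kappa)$ queries its length is at most $\gamma/(8L)$. Since $\varphi'$ is $L$-Lipschitz and is positive somewhere in the interval, $\varphi'(t_-)>-\gamma/8$. Thus $y=x-t_-u$ satisfies $\nabla f(y)^\top u<\gamma/4$.

**Scores.** Let $w_i=|u_i(g_i-\nabla_if(y))|$. Lemmas 4 and 5 and $L$-smoothness give
$$\sum_iw_i\ge\frac\gamma4,\qquad\sum_{i\notin S}w_i\le\frac\gamma{100},\qquad\sum_iw_i^2\le\frac{4L^2h^2}s.$$
Since $(w-\theta)_+\le w^2/(4\theta)$, capping the increments at $\theta$ loses at most $L^2h^2/(s\theta)=\gamma/25$. So the total score on $S$ rises by at least $\gamma/5$, and the total score outside $S$ rises by at most $\gamma/100$.

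**Counting failures.** A frozen coordinate receives no more score, so every score stays below $2\theta$. After $K$ such failures we therefore have $K\gamma/5\le2k\theta$. The total score outside $S$ is then at most $K\gamma/100\le k\theta/10$. It follows that $|Z|\le1.1k\le3s/4$, so the assumption on $Z$ holds throughout by induction. Finally,
$$K\le\frac{10k\theta}\gamma=\frac{250kL^2h^2}{s\gamma^2}\le\frac{k\kappa^2}{s\mu^2}\le\kappa.$$
The failed steps cost $O(\kappa\log2\kappa)$ queries in total. ∎

## Appendix C. Convergence of Randomized Freezing

**Theorem 6 (Randomized upper bound).** *Let $2^{12}k\le s\le d/2$. There is a randomized algorithm that, for every $f\in\mathcal F$, reaches (2) within $O(A+\kappa^3\log^3d)$ queries with probability at least $0.9$.*

We again keep scores, initially zero, throughout the run. A coordinate now joins the frozen set $Z$ when its score reaches $1$. Let $p=\lceil\log_4(4d)\rceil$, and let $B$ be a sample size chosen below.

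> **Procedure Freeze$(y)$.** Repeat the following round:
>
> 1. Let $M$ be $\nabla^2f(y)$ with the rows and columns in $Z$ set to zero. Let $\hat a_i$ be the average of $(M^p\xi)_i^2$ over $B$ fresh standard Gaussian vectors $\xi$.
> 2. If $\sum_i\hat a_i\le2d(4\ell)^{2p}$, stop.
> 3. Choose $\vartheta>0$ with $\sum_i\min\{\hat a_i,\vartheta\}=(1-2^{-10})\sum_i\hat a_i$. Add $\min\{\hat a_i/\vartheta,1\}$ to the score of each coordinate $i$, and update $Z$.

A round costs $pB$ queries. Put $a_i=(M^{2p})_{ii}$, and call the round *accurate* if $a_i/2\le\hat a_i\le2a_i$ for all $i$. Since $(M^p\xi)_i$ is a centered Gaussian with variance $a_i$, a round is accurate with conditional probability at least $1-2de^{-cB}$.

We will use twice the following inequality, valid for a symmetric matrix $H$, a unit vector $e$ and a coordinate set $I$:
$$|e^\top He-e_{I^c}^\top He_{I^c}|=|e_I^\top H(e+e_{I^c})|\le2\|H\|\|e_I\|.\tag{8}$$

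**Lemma 6.** *As long as all rounds are accurate, $|Z|\le2^{11}k$, and each call to Freeze stops after $O(p\log2\kappa)$ rounds with $\|M\|\le8\ell$.*

*Proof.* Write $\Sigma=\operatorname{tr}M^{2p}=\sum_ia_i$. If the round stops, then $\Sigma\le4d(4\ell)^{2p}\le(8\ell)^{2p}$, so $\|M\|\le8\ell$. Otherwise $\Sigma>d(4\ell)^{2p}$, so $\|M\|>4\ell$.

In the second case, let $e$ be a unit eigenvector whose eigenvalue has magnitude at least $\|M\|/2$. By (8), $\|M\|/2\le\ell+2\|M\|\|e_S\|$, so $\|e_S\|\ge1/8$. The remaining eigenvalues contribute at most $d4^{-p}\|M\|^{2p}\le\Sigma/4$ to $\Sigma$. Hence
$$\sum_{i\in S}a_i\ge2^{-7}\Sigma,\qquad\sum_{i\in S}\hat a_i\ge2^{-9}\sum_i\hat a_i.$$
Capping at $\vartheta$ removes only $2^{-10}\sum_i\hat a_i$. So at least a $2^{-10}$-fraction of the added score goes to $S$. Frozen coordinates receive no score, so every score stays below $2$. The total score, and hence $|Z|$, is therefore at most $2^{11}k$.

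The coordinates with $\hat a_i>\vartheta$ are frozen in this round. They carry at least $2^{-10}\sum_i\hat a_i$ of the estimated diagonal, and so at least $2^{-12}\Sigma$ of the true one. Let $Z'$ and $M'$ be the new frozen set and matrix. Take an orthonormal eigenbasis $(e_j)$ of $M'$ on the coordinates outside $Z'$. By Jensen's inequality,
$$\operatorname{tr}(M')^{2p}=\sum_j(e_j^\top Me_j)^{2p}\le\sum_je_j^\top M^{2p}e_j=\sum_{i\notin Z'}a_i\le(1-2^{-12})\Sigma.$$
Initially $\Sigma\le dL^{2p}$, and the call stops once $\Sigma\le d(4\ell)^{2p}$. This gives the bound on the number of rounds. ∎

*Proof of Theorem 6.* Run Steps 1–3 of Algorithm 1 with $h=\gamma/(16\ell)$ and the frozen set defined above. After a failed step, let
$$\sigma(t)=u^\top\nabla^2f(x-thu)\,u.$$
Sample $t\in[0,1]$ with density $2(1-t)$ until $\sigma(t)\ge10\ell$. Then call Freeze$(x-thu)$ and return to Step 1.

Suppose all rounds so far have been accurate. Then $|Z|\le s/2$, so Lemma 4 applies. Taylor's formula gives
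$$f(x-hu)=f(x)-h\,g^\top u+\frac{h^2}2\,\mathbb E\,\sigma(t).$$
At a failed step this implies $\mathbb E\,\sigma(t)>3\gamma/(4h)=12\ell$. Since $\sigma\le L$, each sample ends the loop with probability at least $2/\kappa$.

Let $I$ be the set of coordinates frozen by the ensuing call, and suppose its rounds are accurate too. The vector $u_{I^c}$ vanishes on the enlarged frozen set. By Lemma 6, inequality (8) and Lemma 4,
$$10\ell\le\sigma(t)\le8\ell+2L\|u_I\|\le8\ell+4L\sqrt{|I|/s}.$$
So $|I|\ge s/(4\kappa^2)$. Since $|Z|\le s/2$, an accurate run has at most $2\kappa^2$ failed steps.

Take $B=\lceil C\log(d\kappa)\rceil$. Up to the first inaccurate round, the first $\lfloor3\kappa^2\rfloor$ calls contain $O(\kappa^2p\log2\kappa)$ rounds. By a union bound, all of them are accurate with probability at least $0.95$. Up to the first inaccurate round, the corresponding sampling loops use $O(\kappa^3)$ queries in expectation. By Markov's inequality, they use $O(\kappa^3)$ queries with probability at least $0.95$.

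There are at most $8\Delta/(\gamma h)=128A$ successful steps. On the intersection of the two events, the total number of queries is
$$O\big(A+\kappa^3+\kappa^2p^2B\log2\kappa\big)=O(A+\kappa^3\log^3d).\qquad∎$$
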